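# Noise in Place of State Gradients: Parallel Planning for Reversible, Step-Two World Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted planners optimize states and actions in parallel across time. With a learned world model it is attractive to discard the derivative with respect to the state, which can be unreliable. In an underactuated system, however, this derivative tells the planner how to move in directions that no single action can reach. We prove that isotropic noise can take its place.

Our planner replaces the state Jacobian by the identity and adds small Gaussian noise to states and actions in its first iterations. We consider smooth driftless dynamics that are reversible to second order and have *step two*: the action directions and their first Lie brackets span the state space. The planner starts from any path to the goal, feasible or not, around which these assumptions hold. If the horizon is long enough, it converges linearly to an exact plan with high probability. At a suitable noise level, the number of parallel iterations needed for a given per-step accuracy is polynomial in the dimension and the regularity constants, and polylogarithmic in the horizon. The guarantee degrades linearly under small errors in the model's values and action gradients, and it assumes nothing about the learned model's state gradients.

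## 1 Introduction

A world model lets an agent test actions before taking them. The usual planners roll the model forward and improve the actions by sampling or backpropagation. Each rollout is serial, and its derivatives can grow exponentially with the horizon. Lifted planners make the intermediate states optimization variables, so that all time steps can be evaluated at once.

Psenka et al. (2026) observed that lifting exposes the planner to the model's state gradients, which can be adversarial even when its predictions are good. They also proved that no differentiable loss can enforce the dynamics while being insensitive to these gradients. Their planner, GRASP, stops the state gradients and adds noise. It also relies on periodic serial rollouts with full backpropagation, and without them its success rate in their ablation falls from 59.0% to 1.6%. This leaves a basic question: can noise and action gradients alone solve nonlinear planning problems on which greedy control fails?

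In this work we show that they can, for a classical family of underactuated systems. The family includes a differential-drive robot that must move sideways, teams of such robots, and systems with $m$ actions and as many as $m(m+1)/2$ state dimensions. The argument has two parts.

The first is an identity. Noise leaves small random loops in the plan, and reshaping a loop moves the system in an unactuated direction. Without state gradients, the planner may reshape a given loop the wrong way. For isotropic noise, however, a time-reversal symmetry cancels the harmful term on average. To leading order, the expected inner product of the update with the true gradient along loops is **exactly half** of that gradient's expected squared norm.

The second part turns this average into convergence of a single run. The update is not obtained by differentiating a loss, and the noise is switched off early. The averaging therefore has to take place along the horizon. We construct a local Lyapunov function and show that the random loops survive until the plan is feasible.

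Together these give a time-parallel planner that needs no rollouts, goal shaping or state gradients. To our knowledge, this is the first convergence guarantee of this kind for nonholonomic systems.

## 2 Problem formulation

Let $F:\mathbb R^d\times\mathbb R^m\to\mathbb R^d$ be the true dynamics, and put $G(s,a)=F(s,a)-s$. Fix a start $s_0$, a goal $s_T=g$ and a horizon $T$. A trajectory is $x=(x_t)_{0\le t<T}$ with $x_t=(s_t,a_t)$. Its residuals are
$$r_t(x)=F(s_t,a_t)-s_{t+1},$$
and it is an *exact plan* if $r(x)=0$. We write $|\cdot|$ for the Euclidean norm at one time step, $\|\cdot\|$ for that of a sequence, and $\|x\|_\infty=\max_t|x_t|$.

The planner starts from a *sketch* $\gamma_0=s_0,\gamma_1,\dots,\gamma_T=g$, such as the linear interpolation. The sketch need not respect the dynamics. Set
$$h=\max_t|\gamma_{t+1}-\gamma_t|,\qquad U=\{(s,a):|a|<1,\ |s-\gamma_t|<1\text{ for some }t\}.$$
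Let $B(s)=\nabla_aF(s,0)$ have columns $X_1,\dots,X_m$, with Lie brackets $[X_i,X_j]=DX_j\,X_i-DX_i\,X_j$. We assume the following for some $M\ge2$.

- **(A1) Smoothness.** On $U$, the map $G$ is $C^3$, and its derivatives of orders one to three have operator norm at most $M$.
- **(A2) Reversibility.** For $(s,0)\in U$, we have $F(s,0)=s$ and $F(F(s,a),-a)=s+o(|a|^2)$ as $a\to0$.
- **(A3) Step two.** At each $s=\gamma_t$, we have $|B(s)a|\ge|a|/M$ for all $a$, and
$$\sum_{i,j}\langle q,[X_i,X_j](s)\rangle^2\ge|q|^2/M^2\quad\text{for all }q\perp\operatorname{range}B(s).$$

Assumption (A2) holds whenever $F$ is the time-one flow of a smooth system $\dot s=B(s)a$. A team of unicycles satisfies all three assumptions along every sketch, with $M$ independent of the size of the team. We assume neither convexity nor contraction.

The planner sees only a learned model $F_\theta$.

- **(A4) Accuracy.** On $U$, we have $|F_\theta-F|\le\varepsilon$ and $\|\nabla_aF_\theta-\nabla_aF\|\le\varepsilon$.

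The learned model may have arbitrarily large state gradients, or be discontinuous in the state.

## 3 Planning with action gradients and noise

### 3.1 Parallelized planning

We treat the model as a skip connection plus an increment, and stop the state gradient through the increment. With $\bar s_t$ a stop-gradient copy of $s_t$, the planner applies automatic differentiation to
$$\tfrac12\sum_t\big|s_t-\bar s_t+F_\theta(\bar s_t,a_t)-s_{t+1}\big|^2.$$
GRASP replaces the state Jacobian by zero. Replacing it by the identity lets residuals travel backward from the goal.

> **Algorithm 1.** Inputs: a sketch, and noise levels $\sigma_k\ge0$ that vanish for $k\ge K$, where $K\ge1$.
>
> Set $s_t=\gamma_t$, $a_t=0$ and $\eta=1/(M^2+4)$. For $k=0,1,\dots$, do the following in parallel over $t$.
>
> 1. Compute $\hat r_t=F_\theta(s_t,a_t)-s_{t+1}$ and $\hat g_t=\nabla_aF_\theta(s_t,a_t)^\top\hat r_t$.
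> 2. Set $s_t\leftarrow s_t-\eta(\hat r_t-\hat r_{t-1})$ for $0<t<T$, and $a_t\leftarrow a_t-\eta\hat g_t$.
> 3. Add independent $\mathcal N(0,\sigma_k^2)$ noise to every free state and action coordinate.

We write $x^k$ for the iterates and $\sigma^2=\sum_k\sigma_k^2$ for the total noise variance. An iteration costs one model evaluation and one action-gradient product per time step.

### 3.2 The cost of dropping state gradients

A guarantee cannot come from stability at every well-posed plan. Consider any update $x\mapsto x-Wr(x)$, where $W$ depends continuously on the trajectory, the residuals and the action Jacobians. At an exact plan its derivative is $\mathrm{Id}-WJ$, where $J$ is the Jacobian of $r$. The state Jacobians enter $J$ but not $W$.

**Proposition 1.** *Let $m<d$ and $T\ge2$, and fix $W$ and the action Jacobians. Either $JW$ is singular for every choice of state Jacobians, or there is a choice for which $J$ has full row rank and $\mathrm{Id}-WJ$ has a real eigenvalue greater than one.*

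This complements the impossibility theorem of Psenka et al., since it applies to updates that do not come from a loss. The proof is in Appendix B.

### 3.3 Recovering the gradient through noise

Call a perturbation of a resting trajectory a *loop* if it leaves the endpoints fixed and the residuals unchanged to first order. The early iterations damp most of the noise but preserve its loop component. The remaining residual is then nearly constant in time and nearly orthogonal to the action directions.

**Theorem 1 (informal).** *Assume (A1)–(A3), and take such a residual and an isotropic Gaussian loop. Project both the update direction of Algorithm 1 and the true gradient onto the space of loops. To leading order, their expected inner product is half the expected squared norm of the projected true gradient. This quantity grows linearly with the length of the loop.*

The formal statement is Theorem 3 in Appendix A.2.

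## 4 Results

We address three questions. Does the planner reach an exact plan? How does its running time depend on the horizon? What role does the noise play?

### 4.1 Convergence

**Theorem 2.** *There is an absolute constant $C$ with the following property. Assume (A1)–(A4), let $0<\delta\le1/3$, and put $P=(dMK\log(T/\delta))^C$. Suppose that*
$$0<\sigma\le1/P,\qquad T\ge\sigma^{-2},\qquad h\le\sigma^2/P.$$
*Then, with probability at least $1-\delta$, for every $k\ge\sigma^{-2}$ with $k\varepsilon\le\sigma^3$ there is an exact plan $x^\star$ of the true dynamics such that*
$$\|x^k-x^\star\|_\infty\le e^{-k\sigma^2/P}+\varepsilon/\sigma^5,\qquad\|x^\star-x^0\|_\infty\le\sqrt\sigma.$$
*If $\varepsilon=0$, then $x^\star$ does not depend on $k$, and $x^k\to x^\star$.*

The good event does not depend on $F_\theta$, so the theorem holds for all learned models satisfying (A4) at once. The states of the plan stay near the sketch, so they avoid any obstacle that the sketch clears by more than $\sqrt\sigma$.

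### 4.2 Horizon scaling

Taking $\sigma=1/P$ gives the following.

**Corollary.** *Assume (A1)–(A3) around the linear interpolation, and let $\varepsilon=0$. If $T\ge P^3\max\{1,|g-s_0|\}$ and $0<\alpha\le1/e$, then with probability at least $1-\delta$, Algorithm 1 is within $\alpha$ of an exact plan at every time step after $\lceil P^3\log(1/\alpha)\rceil$ iterations.*

The goal may thus be at a distance nearly proportional to $T$, while the iteration count is polylogarithmic in $T$. A single serial rollout takes $T$ rounds.

### 4.3 Ablations

Consider the state $(u,\zeta)\in\mathbb R^2\times\mathbb R$ and the dynamics
$$F((u,\zeta),a)=\big(u+a,\ \zeta+\mu(u+a/2,a)\big),\qquad\mu(b,c)=2b_1c_2+b_2c_1.\tag{1}$$
Take $s_0=0$, $g=(0,0,1)$ and the linear interpolation. Assumptions (A1)–(A3) hold with an absolute constant $M$.

**No noise.** Every residual equals $(0,0,-1/T)$ and is orthogonal to the action directions, so the planner never moves. Gradient descent on the rollout loss from zero actions is stuck for the same reason.

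**Anisotropic noise.** Suppose the loops move only the second coordinate of $u$, with a law invariant under time reversal. Then the factor $1/2$ in Theorem 1 becomes $-1$, so the average alignment has the wrong sign (Appendix B).

## 5 Related work

**Lifted planning.** Collocation and multiple shooting are classical. LatCo (Rybkin et al., 2021) and PALM (Bounou and LeCun, 2026) apply them to learned models using state derivatives. For its stopped gradients, GRASP has a convergence proof in the linear case, where the limit is a greedy rollout. Gonzalez et al. (2025) analyze the parallel evaluation of a given recurrence, with fast convergence for predictable dynamics.

**Nonholonomic motion planning.** The closest result is due to Gassiat and Suciu (2024). They prove almost sure convergence of the true gradient flow of the rollout loss, from Brownian controls, for step-two *nilpotent* systems. Continuation methods converge under a *strong* bracket-generating condition (Sussmann, 1993; Chitour, 2006). Theorem 2 concerns a different algorithm and requires neither restriction. It also uses no state derivatives and has a polynomial rate. The idea that loops make the linearization controllable is due to Coron (1992) and Sontag (1995). Constructive methods that work with the brackets explicitly handle arbitrary step (Chitour, Jean and Long, 2013).

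**Surrogate gradients.** Replacing a Jacobian by the identity is the straight-through estimator (Bengio et al., 2013). Feedback alignment (Lillicrap et al., 2016) is another setting in which an incorrect backward pass correlates with the gradient. There the alignment develops through training, whereas here it comes from the symmetry of the noise.

**Proof techniques.** The area form in Appendix A.2 is the classical second variation behind the Goh condition. We borrow the idea of staying near a random initialization from lazy training (Chizat et al., 2019), and the use of a modified energy from hypocoercivity (Villani, 2009).

## 6 Limitations and future work

The theorem does not cover drift, irreversible contact, or systems that need higher brackets. The assumptions must hold in a full neighborhood of the sketch, which excludes walls crossing it and latent states confined to a thin manifold. Algorithm 1 also differs from GRASP, and we prove nothing about noise on the states alone. The exponent $C$ is large and unoptimized, and we report no experiments.

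Accuracy is measured per time step, and an unstable system can amplify small residuals in open loop. Near our plans $\|\nabla_sF\|\le2$, so residuals below $2^{-T}\alpha$ give a terminal error below $\alpha$ for $\alpha\le1/4$. With an exact model, reaching this accuracy takes a number of iterations nearly linear in $T$.

## 7 Conclusion

For reversible step-two systems at long horizons, a lifted planner does not need the model's state gradient. Isotropic noise creates loops that make the trajectory controllable, and it aligns the action-gradient update with the true gradient on average. This yields linear convergence to an exact plan, with a guarantee that tolerates small errors in values and action gradients and arbitrary errors in state gradients.

# Appendix

## A Theory

### A.1 Conventions

**Constants.** Put $N=dMK\log(T/\delta)$. The notations $X\lesssim Y$, $Y\gtrsim X$ and $X=O(Y)$ hide a factor $N^c$, with $c$ an absolute constant. Let
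$$n=\lceil N^{C_1}\rceil,\qquad\beta=n^{-1/4}.$$
The finitely many exponents $c$ below do not depend on $C_1$ or $C$. We take $C_1$ large compared with them, so that a term $O(\beta)X$ can be absorbed by a term $\gtrsim X$. We then take $C$ so large that $P\ge n^{40}$. Thus
$$\sigma\le n^{-40},\qquad h\le\sigma^2n^{-40}.$$
We may assume $\varepsilon\le\sigma^5$, since otherwise no $k$ is admissible in Theorem 2.

**Linearizations.** A displacement is a sequence $w_t=(w^{\rm s}_t,w^{\rm a}_t)$, with $w^{\rm s}_0=w^{\rm s}_T=0$. Define
$$(\tilde J_xw)_t=w^{\rm s}_t-w^{\rm s}_{t+1}+\nabla_aG(x_t)w^{\rm a}_t,\qquad(J_xw)_t=(\tilde J_xw)_t+\nabla_sG(x_t)w^{\rm s}_t.$$
Then $J_x$ is the Jacobian of $r$. For $t\ge1$, the state part of $(\tilde J_x^\top p)_t$ is $p_t-p_{t-1}$. Since $G(s,0)=0$, the two operators agree at $x^0$, and we call their common value $J_0$. We have $\|J_0\|^2\le M^2+4$, so
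$$Q=\mathrm{Id}-\eta J_0^\top J_0\quad\text{satisfies}\quad0\preceq Q\preceq\mathrm{Id}.$$
While $\|x^k-x^0\|_\infty\le1/2$, assumption (A4) lets us write the algorithm as
$$x^{k+1}=x^k-\eta\tilde J_{x^k}^\top r(x^k)+\sigma_k\xi^k+\nu^k,\qquad\|\nu^k\|_\infty\lesssim\varepsilon,\tag{2}$$
where the $\xi^k$ are independent standard Gaussians. The proof allows arbitrary errors $\nu^k$ of this size.

**Windows and loops.** Partition $\{0,\dots,T-1\}$ into intervals, called *windows*, of length between $n$ and $2n$. When working in a window $I$, we relabel its times $0,\dots,\ell-1$. We write $\gamma$ for its first sketch state and put $B=B(\gamma)$. A subscript $I$ restricts a norm or inner product to $I$.

A *loop* is a sequence $\iota u$ on $I$ of the form
$$(\iota u)_t=(Bu_t,\ u_{t+1}-u_t),\qquad u_t\in\mathbb R^m,\quad u_0=u_\ell=0.$$
We extend loops by zero outside $I$. Let $\Pi$ be the orthogonal projection onto the loops.

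Let $\mathcal K$ be the space of all sequences on $I$ with $w^{\rm s}_{t+1}=w^{\rm s}_t+Bw^{\rm a}_t$ for $t<\ell-1$. It contains the loops with codimension $d+m$. Let $\Pi'$ project onto their orthogonal complement in $\mathcal K$.

Rolling out this linear recursion from $w^{\rm s}_0$ shows that the distance from $w$ to $\mathcal K$ is at most $\ell$ times the norm of its defects. Since $\|B(\gamma_t)-B\|\lesssim nh$ on $I$, this gives
$$\|w-\Pi w-\Pi'w\|_I\lesssim n\|J_0w\|_I+n^2h\|w\|_I.\tag{3}$$
For a loop $\varphi$, the sequence $\tilde J_x\varphi$ is supported in $I$, and there
$$(\tilde J_x\varphi)_t=(\nabla_aG(x_t)-B)\varphi^{\rm a}_t.\tag{4}$$

### A.2 The half-gradient identity

For $q\in\mathbb R^d$, let $H_q$ be the Hessian of $\langle q,G\rangle$ at $(\gamma,0)$, applied at each time in $I$. Split it as $H_q=S_q+A_q$, where $S_qy$ keeps the state components of $H_qy$ and $A_qy$ keeps the action components.

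Suppose the trajectory on $I$ is a small loop $y$ around $(\gamma,0)$ and the residual is a constant $q$. To leading order, the true gradient projected onto loops is then $\Pi H_qy$, and the planner's direction is $\Pi A_qy$.

**Theorem 3 (Half of the gradient).** *Assume (A1)–(A3). Let $y$ be a centered Gaussian loop with covariance $\sigma^2\Pi$. For every $q$,*
$$\mathbb E\langle y,H_qy\rangle=0,\qquad\mathbb E\langle\Pi A_qy,\Pi H_qy\rangle=\tfrac12\,\mathbb E\|\Pi H_qy\|^2.$$
*If $q\perp\operatorname{range}B$, then*
$$\mathbb E\|\Pi H_qy\|^2\ge\frac{(\ell-2)\,\eta^2\sigma^2|q|^2}{2M^2}.$$

*Proof.* Expanding (A2) to second order gives
$$\nabla^2_{ss}G(\gamma,0)=0,\qquad\nabla^2_{aa}G(\gamma,0)[b,b]=DB(\gamma)[Bb]\,b.$$
Put $\mu(b,c)=\langle q,DB(\gamma)[Bb]\,c\rangle$ and $\Omega(b,c)=\mu(b,c)-\mu(c,b)$. The matrix of $\Omega$ has entries $\langle q,[X_i,X_j](\gamma)\rangle$.

Let $y=\iota u$ and $b_t=u_{t+1}-u_t$. The terms $\mu(u_t,u_t)$ telescope, so
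$$\langle y,H_qy\rangle=\sum_t\big(2\mu(u_t,b_t)+\mu(b_t,b_t)\big)=\sum_t\Omega(u_t,u_{t+1}).$$
Similarly,
$$\langle y,A_qy\rangle=\sum_t\big(\mu(u_t,b_t)+\mu(b_t,b_t)\big)=\tfrac12\langle y,H_qy\rangle+\tfrac12\sum_t\mu(b_t,b_t).$$

Write $\hat H=\Pi H_q\Pi$ and $\hat A=\Pi A_q\Pi$. On the loops, the symmetric part of $\hat A$ is therefore $\frac12(\hat H+Z)$, where $Z$ is the symmetric operator representing $\sum_t\mu(b_t,b_t)$.

Time reversal $u_t\mapsto u_{\ell-t}$ is an isometry of the loop space. Conjugating by it sends $\hat H$ to $-\hat H$ and fixes $Z$. Hence $\operatorname{tr}\hat H=0$ and $\operatorname{tr}(\hat HZ)=0$. Since $\hat H$ is symmetric, it follows that
$$\operatorname{tr}(\hat H\hat A)=\tfrac12\|\hat H\|_F^2.$$
Multiplying the trace identities by $\sigma^2$ proves the first two claims.

Finally, $\iota^\top\hat H\iota$ has $2(\ell-2)$ blocks equal to $\pm\Omega/2$, and $\|\iota\|^2\le1/\eta$. So $\|\hat H\|_F^2\ge\eta^2(\ell-2)\|\Omega\|_F^2/2$, and (A3) gives the last claim. ∎

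### A.3 The noisy phase

On each window, set $y=\Pi\sum_k\sigma_k\xi^k$. This is a Gaussian loop with covariance $\sigma^2\Pi$. Define the linearized iterates and a warm-up time by
$$w^0=0,\qquad w^{k+1}=Qw^k+\sigma_k\xi^k,\qquad k_0=K+n^8.$$

**Lemma 1.** *With probability at least $1-\delta$, the following hold for all windows, all $k\le k_0$ and all $q$.*

1. $\|y\|_\infty+\|w^k\|_\infty\lesssim\sigma$, *and* $\|J_0w^{k_0}\|_\infty\lesssim\sigma n^{-4}$.
2. $\|\Pi'w^{k_0}\|\lesssim\sigma$, *and* $\|\Pi'S_qy\|\lesssim\sigma|q|$.
3. $|\langle y,H_qy\rangle_I|\lesssim\sigma^2\sqrt n\,|q|$.
4. *If $q\perp\operatorname{range}B$, then* $\langle\Pi A_qy,\Pi H_qy\rangle\gtrsim\sigma^2n|q|^2$.

*Proof.* The covariances of $y$ and $w^k$ are at most $\sigma^2\mathrm{Id}$. The spectral theorem gives $\|J_0Q^j\|^2\le1/(\eta j)$, so the covariance of $J_0w^{k_0}$ is at most $\sigma^2\eta^{-1}n^{-8}\mathrm{Id}$. The rank of $\Pi'$ is $d+m\le2d$. Items 1 and 2 follow from Gaussian tail bounds, taking $q$ in a basis and using linearity.

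For the other items we use the Hanson–Wright inequality (Rudelson and Vershynin, 2013) in the following form. For a standard Gaussian $\xi$, a matrix $W$ and $\lambda\ge1$, we have $|\xi^\top W\xi-\operatorname{tr}W|\le C_0\lambda\|W\|_F$ with probability at least $1-2e^{-\lambda}$, where $C_0$ is absolute.

Apply it to $\langle y,H_qy\rangle_I$ and $\langle\Pi A_qy,\Pi H_{q'}y\rangle$ for basis vectors $q,q'$. The matrices have Frobenius norm $O(\sigma^2\sqrt n)$. Linearity, bilinearity and Theorem 3 then give items 3 and 4, since the mean of order $n$ dominates the deviation of order $\sqrt n$.

Because $k_0\le T$, the number of events is polynomial in $T$ and $d$. A union bound therefore needs only $\lambda\lesssim1$. ∎

We work on this event from now on, and the rest of the proof is deterministic.

**Lemma 2 (A nearly feasible reference).** *There is a trajectory $z$ with*
$$\|z-x^0-y\|_\infty\lesssim n\sigma^2,\qquad\|r(z)\|_\infty\lesssim\sigma^2n^{-1/2}.$$
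*Moreover, $\|x^{k_0}-z\|_I\lesssim\sigma$ on every window, and $\|r(x^{k_0})\|_\infty\lesssim\sigma n^{-4}$.*

*Proof.* On a window, put $\psi_t=\frac12\nabla^2G(\gamma,0)[y_t,y_t]$, and let $\bar\psi$ be its average over the window. By Lemma 1(3), $|\bar\psi|\lesssim\sigma^2n^{-1/2}$.

Obtain $z$ from $x^0+y$ by adding $\sum_{0\le t'<t}(\psi_{t'}-\bar\psi)$ to the state at time $t$. This correction is $O(n\sigma^2)$, and it vanishes at $t=0$ and $t=\ell$. Taylor expansion at $(\gamma,0)$ gives $G(z_t)=By^{\rm a}_t+\psi_t+O(n\sigma^3)$. Hence
$$r_t(z)=\bar\psi+O(h+n\sigma^3),$$
which proves the first two claims.

Next we compare (2) with its linearization. While $\|x^k-x^0-w^k\|_\infty\le\sigma$, Taylor expansion gives, in the sup norm,
$$x^{k+1}-x^0-w^{k+1}=Q(x^k-x^0-w^k)+O(\sigma^2).$$
The operator $Q^j$ has norm at most one and couples times at most $j$ apart. Its norm for $\|\cdot\|_\infty$ is thus at most $\sqrt{2j+1}$. By induction,
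$$\|x^k-x^0-w^k\|_\infty\lesssim k_0^{3/2}\sigma^2\lesssim n^{12}\sigma^2\qquad(k\le k_0).\tag{5}$$
So $r(x^{k_0})=J_0w^{k_0}+O(n^{12}\sigma^2)$, and Lemma 1(1) gives the residual bound.

By (4), $\|\Pi J_0^\top J_0w^k\|\lesssim n^{3/2}h\sigma$. Summing over $k<k_0$ gives $\|\Pi w^{k_0}-y\|_I\lesssim\sigma$. Inequality (3) and Lemma 1(1,2) now give $\|w^{k_0}-y\|_I\lesssim\sigma$. Together with (5) and the first claim, this bounds $\|x^{k_0}-z\|_I$. ∎

### A.4 Alignment along the horizon

Call a trajectory $x$ *close* if $e=x-z$ satisfies
$$\|e\|_E^2\le\beta^2\sigma\quad\text{for every interval }E\text{ of length at most }3/\sigma.$$
A close trajectory has $\|x-x^0\|_\infty\le\sqrt\sigma$.

We localize with the weights $\omega_t=e^{-\beta\sigma|t-\tau|}$. All estimates are uniform in the center $\tau$. Note that $\sum_t\omega_t^2\lesssim1/(\beta\sigma)$, and that $\omega$ varies by a factor of at most two on each interval $E$ as above.

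For a close $x$ and a sequence $p$ in $\mathbb R^d$, put
$$v=\tilde J_x^\top p,\qquad\mathcal D=\|\omega v\|^2+\sigma^2\|\omega p\|^2.$$
Partition the horizon into intervals $E$ of length between $1/\sigma$ and $3/\sigma$. Since $v^{\rm s}_t=p_t-p_{t-1}$, Cauchy–Schwarz gives
$$\max_{t\in E}|p_t|^2\le2\sigma\|p\|_E^2+6\sigma^{-1}\|v\|_E^2.$$
Multiply by $\|e\|_E^2$ and sum with weights. Writing $|e|p$ for the sequence $|e_t|p_t$, we obtain
$$\|\omega|e|p\|\lesssim\beta\sqrt{\mathcal D}.\tag{6}$$

**Lemma 3.** *There is $\kappa\in(0,1]$ with $\kappa\gtrsim1$ such that, for every close $x$ and every $p$,*
$$\langle\omega J_x^\top p,\omega v\rangle\ge\kappa\mathcal D-n^3\|\omega J_0v\|^2.$$

*Proof.* Fix a window. Let $q$ be the projection of $p_0$ onto $(\operatorname{range}B)^\perp$, and set
$$\rho=\sigma\sqrt n\,|q|,\qquad R=\|v\|_I+\rho,\qquad\chi=\sqrt\sigma R+\||e|p\|_I.$$

*The sequence $p$ is nearly constant.* We have $|p_t-p_0|\le\sqrt{2n}\|v\|_I$. By (A3),
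$$|p_0-q|\le M|B^\top p_0|\lesssim|v^{\rm a}_0|+\sqrt\sigma|p_0|.$$
Using $|p_0|\le|p_0-q|+|q|$ and absorbing, we get $|p_t-q|\lesssim\sqrt n\|v\|_I+\sqrt\sigma|q|$. Therefore
$$\sigma\|p-q\|_I\lesssim\sqrt\sigma R,\qquad\sigma\|p\|_I\lesssim R.\tag{7}$$

*Reduction to the Hessian.* Put $f_t=(\nabla G(x_t)-\nabla G(\gamma,0))^\top p_t$. By Lemma 2, $x_t-(\gamma,0)=y_t+e_t+O(n\sigma^2)$. Taylor expansion, (7) and Lemma 1(1) give
$$\|f-H_qy\|_I\lesssim\chi,\qquad\|H_qy\|_I\lesssim\rho.$$
The state part of $f_t$ is $\nabla_sG(x_t)^\top p_t$. By (4), $\langle v,\varphi\rangle=\langle f^{\rm a},\varphi^{\rm a}\rangle_I$ for every loop $\varphi$. Hence
$$\langle J_x^\top p,v\rangle_I=\|v\|_I^2+\langle S_qy,v\rangle_I+O(\chi R),\qquad\|\Pi v-\Pi A_qy\|\lesssim\chi.$$
With $v'=v-\Pi v$ on $I$, these combine to give
$$\langle J_x^\top p,v\rangle_I=\langle\Pi A_qy,\Pi H_qy\rangle+\|v'\|_I^2+\langle S_qy,v'\rangle_I+O(\chi R).\tag{8}$$

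*Estimating the terms.* The first term in (8) is $\gtrsim\rho^2$ by Lemma 1(4). Also $R\lesssim\|v'\|_I+\rho+\chi$. So the first two terms sum to at least $\kappa_0R^2-\chi^2$, for some $\kappa_0\gtrsim1$.

For the third term, split $v'$ into $\Pi'v$ and the remainder. Lemma 1(2) and (3) give
$$|\langle S_qy,v'\rangle_I|\lesssim n^{-1/2}R^2+nR\|J_0v\|_I.$$

*Inserting the weights.* Let $\omega_I$ be the weight at the first time in $I$. On $I$ we have $\omega_t^2/\omega_I^2=1+O(n\sigma)$, and $\|J_x^\top p\|_I\lesssim R+\chi$. The weights therefore add an error $O(n\sigma R(R+\chi))$ after division by $\omega_I^2$. Young's inequality now gives
$$\omega_I^{-2}\langle\omega J_x^\top p,\omega v\rangle_I\ge\tfrac12\kappa_0R^2-O\big(\||e|p\|_I^2+n^2\|J_0v\|_I^2\big).$$
By (7), $R^2\gtrsim\|v\|_I^2+\sigma^2\|p\|_I^2$. Multiply by $\omega_I^2$, sum over the windows, and absorb the first error using (6). ∎

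**Interpretation.** The update aligns with the true gradient except for a term in $J_0v$. The linearized iteration damps exactly this term, which suggests adding $\|\omega v\|^2$ to the energy.

### A.5 One step of the planner

From now on take $p=r=r(x)$, so that $v=\tilde J_x^\top r$. Define
$$\mathcal E(x)=\|\omega r\|^2+3n^3\|\omega v\|^2.$$

**Lemma 4.** *Let $x$ be close, and put $x^+=x-\eta v$. Then*
$$\mathcal E(x^+)\le\mathcal E(x)-\eta\kappa\mathcal D,\tag{9}$$
$$\|\omega(x^+-z)\|^2\le\|\omega e\|^2-\eta\|\omega r\|^2+\mathcal D+O\big(\sigma^2\|\omega e\|^2+\beta\sqrt{\mathcal D}\,\|\omega e\|+\beta^3\sigma^3\big).\tag{10}$$

*Proof.* Closeness gives $\|r\|_\infty,\|v\|_\infty\lesssim\sqrt\sigma$. It also shows that the blocks of $J_x$ and $\tilde J_x$ are within $O(\sqrt\sigma)$ of those of $J_0$. These operators couple only adjacent times, so moving $\omega$ past one of them costs $O(\beta\sigma)$ times the weighted norm of its argument.

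Write $r^+,v^+$ for the values at $x^+$. We have $r_t^+=r_t-\eta(J_xv)_t+O(|v_t|^2)$, and $\beta\sigma\|\omega r\|\|\omega v\|\le\beta\mathcal D$. Expanding the square and then applying Lemma 3 gives
$$\begin{aligned}\|\omega r^+\|^2&\le\|\omega r\|^2-2\eta\langle\omega J_x^\top r,\omega v\rangle+\eta^2\|\omega J_0v\|^2+O(\beta)\mathcal D\\&\le\|\omega r\|^2-(2\eta\kappa-O(\beta))\mathcal D+3\eta n^3\|\omega J_0v\|^2.\end{aligned}$$

The same expansion of $r^+$ gives $\|\omega(v^+-Qv)\|\lesssim\sqrt\sigma\|\omega v\|$. Since $Q^2\preceq Q$, it follows that
$$\|\omega v^+\|^2\le\|\omega v\|^2-\eta\|\omega J_0v\|^2+O(\sqrt\sigma)\|\omega v\|^2.$$
Multiply this by $3n^3$ and add it to the previous inequality. The terms in $J_0v$ cancel, and $n^3\sqrt\sigma\le\beta$. This proves (9).

For (10), note that $\nabla_sG(s,0)=0$ and that the actions of $z$ are $O(\sigma)$. Hence
$$(\tilde J_xe)_t=r_t-r_t(z)+O(\sigma|e_t|+|e_t|^2).$$
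Pairing with $\omega^2r$ and using (6), we get
$$\langle\omega e,\omega v\rangle\ge\|\omega r\|^2-O\Big(\|\omega r\|\big(\|\omega r(z)\|+\sigma\|\omega e\|\big)+\beta\sqrt{\mathcal D}\,\|\omega e\|\Big).$$
By Lemma 2, $\|\omega r(z)\|^2\lesssim\sigma^4/(n\beta\sigma)=\beta^3\sigma^3$. Expand $\|\omega(e-\eta v)\|^2$ and apply Young's inequality. ∎

### A.6 Proof of Theorem 2

We maintain the bound
$$\|\omega(x^k-z)\|^2\lesssim\beta^3\sigma\quad\text{for every center }\tau\text{ and all }k\ge k_0.\tag{11}$$
It implies closeness with a factor $\beta$ to spare. The constants in Lemma 4 rely only on closeness, so the induction is not circular.

We first account for model error. The maps $x\mapsto r$ and $x\mapsto v$ are local and $O(1)$-Lipschitz. Adding $\nu^k$ therefore changes each of $\|\omega e\|$ and $\sqrt{\mathcal E}$ by at most
$$O\big(n^{3/2}\varepsilon/\sqrt{\beta\sigma}\big)\le\varepsilon/\sigma.\tag{12}$$

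**Reducing the residual without losing the loops.** Index the iterates by $j=k-k_0+n^4$, and set
$$\Phi_j=\|\omega(x^k-z)\|^2+\eta j\,\mathcal E(x^k).$$
Lemma 2 gives $\Phi_{n^4}\lesssim\sigma^2/(n\beta\sigma)=\beta^3\sigma$.

By (9) and (10), an error-free step increases $\Phi$ by at most
$$(1+3n^3-\eta^2\kappa j)\mathcal D+O\big(\sigma^2\Phi_j+\beta\sqrt{\mathcal D\Phi_j}+\beta^3\sigma^3\big).$$
Since $j\ge n^4$, the first term is at most $-\frac12\eta^2\kappa j\mathcal D$. By Young's inequality it absorbs the square-root term, at the cost of $O(\beta^2\Phi_j/j)$.

For $j\le\sigma^{-2}/4$, inequality (12) shows that model error changes $\sqrt\Phi$ by at most $\varepsilon/\sigma^2\le\sigma^3$. Also $(\sqrt\Phi+\sigma^3)^2\le(1+\sigma^2)\Phi+2\sigma^4$. So for an absolute constant $c_0\ge2$,
$$\Phi_{j+1}\le\big(1+N^{c_0}(\sigma^2+\beta^2/j)\big)\Phi_j+N^{c_0}\beta^3\sigma^3.$$

Run this recursion up to $j_1=\lfloor N^{-c_0}\sigma^{-2}\rfloor$. The product of the growth factors is at most $\exp(1+N^{c_0}\beta^2\log T)\le e^2$. The additive terms sum to at most $\beta^3\sigma$. Hence $\Phi_j\lesssim\beta^3\sigma$ throughout, and (11) holds.

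Let $k_1$ be the iteration corresponding to $j_1$. Then $k_1\le\sigma^{-2}/2$, and
$$\mathcal E(x^{k_1})\le\Phi_{j_1}/(\eta j_1)\lesssim\beta^3\sigma^3.\tag{13}$$

**Linear convergence.** Fix $k\ge\sigma^{-2}$ with $k\varepsilon\le\sigma^3$. For the analysis, continue (2) from $x^k$ with $\nu^i=0$ for all $i\ge k$.

Write $\mathcal E_i,\mathcal D_i$ for the values at $x^i$. Since $3n^3\sigma^2\le1$, we have $\mathcal D_i\ge\sigma^2\mathcal E_i$. While $x^i$ is close, (9) and (12) therefore give
$$\sqrt{\mathcal E_{i+1}}\le\sqrt{\mathcal E_i}-\tfrac12\eta\kappa\sigma\sqrt{\mathcal D_i}+\mathbf 1_{i<k}\,\varepsilon/\sigma.\tag{14}$$
Step $i$ has weighted length at most $\sqrt{\mathcal D_i}+\mathbf 1_{i<k}\,\varepsilon/\sigma$. Summing (14) and using (13), the weighted length of the path after time $k_1$ is
$$O\big(\sqrt{\mathcal E_{k_1}}/\sigma+k\varepsilon/\sigma^2\big)=O\big(\beta^{3/2}\sqrt\sigma\big).$$
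So (11) holds for all later iterates, and they converge to a close trajectory $x^\star$. By (14), $\mathcal D_i\to0$, so $x^\star$ is an exact plan. Closeness gives $\|x^\star-x^0\|_\infty\le\sqrt\sigma$.

Summing (14) from $k$ onward gives $|x^k_\tau-x^\star_\tau|\lesssim\sqrt{\mathcal E_k}/\sigma$. Using $\mathcal D_i\ge\sigma^2\mathcal E_i$ in (14) once more,
$$\sqrt{\mathcal E_k}\le\big(1-\tfrac12\eta\kappa\sigma^2\big)^{k-k_1}\sqrt{\mathcal E_{k_1}}+O(\varepsilon/\sigma^3).$$
The center $\tau$ is arbitrary and $k-k_1\ge k/2$. Therefore
$$\|x^k-x^\star\|_\infty\lesssim\sqrt\sigma\,e^{-\eta\kappa\sigma^2k/4}+\varepsilon/\sigma^4.$$
The hidden factor is at most $\sigma^{-1/2}$, and $\eta\kappa/4\ge1/P$. This gives the stated bound. When $\varepsilon=0$, the continued sequence is the algorithm itself, so $x^\star$ is its limit. ∎

## B Ablations

**Proof of Proposition 1.** Let $\Gamma_1,\dots,\Gamma_{T-1}$ be the state Jacobians. Each entry of each $\Gamma_t$ occurs in only one row of $J$. So $\det(JW)$ is affine in each entry separately.

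When $\Gamma_{T-1}=0$, the last $d$ rows of $J$ have rank at most $m<d$, and the determinant vanishes. If the determinant is not identically zero, it is therefore nonconstant. A nonconstant function that is affine in each variable is unbounded below, so the determinant is negative for some choice of the $\Gamma_t$.

For that choice, $J$ has full row rank and $JW$ has a negative real eigenvalue. The matrices $JW$ and $WJ$ have the same nonzero eigenvalues, so $\mathrm{Id}-WJ$ has a real eigenvalue greater than one. ∎

**Anisotropic loops.** In example (1), take $q=(0,0,1)$. The form $\mu$ of Appendix A.2 is then the one in (1). For a loop $y=\iota u$ with $u_t=(0,c_t)$, direct differentiation gives
$$(\iota^\top H_qy)_t=\big(\tfrac12(c_{t+1}-c_{t-1}),\,0\big),\qquad(\iota^\top S_qy)_t=\big(2(c_{t+1}-c_t),\,0\big).$$
Since $A_q=H_q-S_q$,
$$(\iota^\top A_qy)_t=-(\iota^\top H_qy)_t-(c_{t+1}-2c_t+c_{t-1},\,0).$$

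We have $\Pi=\iota(\iota^\top\iota)^{-1}\iota^\top$, and $\iota^\top\iota$ commutes with time reversal. The central difference anticommutes with reversal, while the second difference commutes with it. Their cross term therefore has mean zero under any reversal-invariant law with finite variance. Hence
$$\mathbb E\langle\Pi A_qy,\Pi H_qy\rangle=-\mathbb E\|\Pi H_qy\|^2,$$
as claimed in Section 4.3.
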